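\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\Cas}{\mathcal C}
\newcommand{\Nor}{\mathcal N}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\LARGE The Computational Price of Recovering All\\ Low-Rank and Joint-Sparse Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether an efficient decoder needs more Gaussian measurements to recover \emph{all} simultaneously low-rank and joint-sparse matrices than to recover a fixed one. For sparse vectors, for low-rank matrices and for exhaustive search, the two numbers have the same order. Consider $n_1\times n_2$ matrices of rank $r$ with $k$ nonzero rows, and ignore logarithmic factors. We give a semidefinite programming decoder that stably recovers all of them from $r(k+n_2)+k\sqrt{rn_2}$ measurements. This breaks the known barrier for combinations of the nuclear and $\ell_2/\ell_1$ norms, and it is optimal when $rn_2\ge k^2$. A fixed matrix needs only $r(k+n_2)+k\sqrt{n_2}$ measurements. Our main result is that, for $k^2\ll n_1$, the extra factor $\sqrt r$ is necessary in the low coordinate degree model of computation, even without noise. Between the two thresholds, the best failure probability for a fixed matrix and $m$ measurements is $\exp(-\Theta(m^2/(kn_2)))$ in the same sense. The upper bounds are unconditional. The lower bounds are theorems about a restricted model, and we do not prove them for all polynomial-time algorithms.
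\end{abstract}

\section{Introduction}

Let $X$ be an $n_1\times n_2$ matrix that has rank at most $r$ and at most $k$ nonzero rows. Golbabaee and Vandergheynst \cite{GV} proved that a random sampling operator is a near isometry on these matrices once the number $m$ of measurements is a large multiple of
\begin{equation}\label{eq:d}
d=kL+r(k+n_2),\qquad L=\log(en_1/k).
\end{equation}
Their goal was a tractable decoder which, after one draw of the operator, recovers \emph{all} such matrices. In classical compressed sensing (CS) the word ``all'' costs only a constant factor, and the isometry shows that the same is true here for exhaustive search. This leaves three questions about efficient decoders and Gaussian measurements:
\begin{itemize}
\item Can a guarantee for all matrices benefit from both structures at once?
\item Does it take more measurements than a guarantee for each fixed matrix?
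\item If it does, how reliable can a decoder be in between?
\end{itemize}
Up to logarithmic factors, we find two different thresholds:
\begin{equation}\label{eq:main}
m_{\rm each}\approx d+k\sqrt{n_2},\qquad\qquad m_{\rm all}\approx d+k\sqrt{r\,n_2}.
\end{equation}
Polynomial-time decoders attain both. For $k^2\ll n_1$ we match both by lower bounds against statistics of low coordinate degree, a class that contains all low-degree polynomials.

As an example, take $k=n_2=n$, $r=\sqrt n$ and $n_1=n^3$. Exhaustive search needs about $n^{3/2}$ measurements, and so does efficient recovery of a fixed matrix. The threshold for efficient recovery of all matrices is $n^{7/4}$. The best earlier polynomial-time guarantee known to us for this class needs $n^2$.

The reason for the gap is as follows. In the back-projection of the measurements, the rows in the support of a fixed $X$ carry slightly more energy than the others. This excess disappears with probability about $\exp(-\Theta(m^2/(kn_2)))$. The column space of $X$ has about $rk$ free parameters. So when $m^2/(kn_2)\ll rk$, one expects a typical operator to admit matrices for which the excess disappears. We prove that these matrices exist, and that no statistic of low coordinate degree detects them.

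\subsection{Consequences for Multichannel Signal CS}
When the columns of $X$ are the channels of a signal, $m/n_2$ is the sampling budget per channel. It cannot be smaller than $r$. For $r\ll k$, combinations of the nuclear and $\ell_2/\ell_1$ norms reach a budget of $O(r)$ only when the number of channels is of order $n_1$. Our uniform decoder reaches it with $k^2L/r$ channels, a number that grows only logarithmically with the signal length $n_1$. These statements concern dense sampling, in which a measurement may involve all channels.

\subsection{Relation to Sparse PCA}
Our two decoders build on the two classical methods for sparse principal component analysis (PCA): diagonal thresholding \cite{JL} and semidefinite relaxation \cite{AEJL,VCLR}. The scale $k\sqrt{n_2}$ is the familiar computational threshold of that problem \cite{DKWB}. The closest earlier phenomenon was found by d'Orsi, Kothari, Novikov and Steurer \cite{DKNS}. They showed that small adversarial perturbations of the data defeat thresholding but not semidefinite programming, and they proved low-degree lower bounds on the cost of robustness. In our problem the data are not perturbed at all, and the adversary only chooses the signal. Our lower bound uses the idea of computationally quiet planting of Bandeira, Kunisky and Wein \cite{BKW}.

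\subsection{Paper Organization}
Section~\ref{sec:prior} reviews earlier recovery bounds. Section~\ref{sec:dec} defines the decoders, and Section~\ref{sec:thm} states the upper and lower bounds. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:impl} discusses running time.

\subsection{Notations}
We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and nuclear norms. For a vector, $\|\cdot\|$ is the Euclidean norm. The set of nonzero rows of $X$ is $\supp(X)$, and $X_T$ is $X$ with the rows outside $T$ set to zero, or deleted when the dimensions require it. The model is
\[
\M_{r,k}=\{X\in\R^{n_1\times n_2}:\ \operatorname{rank}(X)\le r,\ |\supp(X)|\le k\}.
\]
We assume $1\le r\le\min(k,n_2)$ and $3k\le n_1$, so $L>2$. The letter $G$ denotes a standard Gaussian matrix or vector, and $w(\K)=\E\sup_{Z\in\K}\langle G,Z\rangle$ is the Gaussian width of $\K$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

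\section{Compressed Sensing With Two Structures}\label{sec:prior}

\subsubsection{Acquisition Model}
We observe
\[
y=\A(X)+z,\qquad \A(X)=\frac1{\sqrt m}\sum_{i=1}^{n_1}A_i\,X_{i,\cdot}^T ,
\]
where the blocks $A_i\in\R^{m\times n_2}$ have independent $\Nor(0,1)$ entries and $z$ is noise. We write $A$ for the concatenation of all blocks and $A_T$ for that of the blocks in $T$. These act on matrices vectorized row by row. A guarantee holds \emph{for each} matrix if $X$ and $z$ are fixed before $A$ is drawn. It holds \emph{for all} matrices, or is \emph{uniform}, if one draw serves every $X$ and $z$.

\subsubsection{Recovery Using One Structure}
Minimizing the $\ell_2/\ell_1$ norm (the sum of the row norms) recovers all of $\M_{r,k}$ from $O(k(n_2+L))$ measurements \cite{EM}. Minimizing the nuclear norm does so from $O(r(n_1+n_2))$ measurements \cite{CP}. The better of the two gives the order
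\begin{equation}\label{eq:single}
m_1=\min\{k(n_2+L),\ r(n_1+n_2)\}.
\end{equation}

\subsubsection{Recovery by Combining the Two Norms}
Theorem~2 of \cite{GV} asserts that a combination of the two norms succeeds from $O(d)$ measurements. This assertion is not correct. Oymak \emph{et al.} \cite[Thm.~3.2]{OJFEH} showed that, for a matrix with $k$ equal row norms and $r$ equal singular values, all such programs fail with high probability if $m\le\frac1{100}\min\{kn_2,\ r\max(n_1,n_2)\}$; see also \cite{KSJ}. The argument in \cite{GV} bounds the sum of the nuclear norms of row blocks by the nuclear norm of the whole matrix, which is already false for a single column. The isometry theorem of \cite{GV} is unaffected.

\subsubsection{Nonconvex and Nested Approaches}
Sparse power factorization \cite{LWB}, Riemannian thresholding \cite{EKPU} and reweighted least squares \cite{KM} have local convergence guarantees. Near the rate $d$, tractable initializations are known for matrices with a few dominant rows \cite{LWB}. Tight atomic norms for related models are hard to evaluate \cite{ROV}. Specially designed nested operators allow efficient near-optimal recovery \cite{BR,FGJR}, but a Gaussian operator does not have that form. For Gaussian measurements, we know of no earlier polynomial-time uniform guarantee below the order \eqref{eq:single}.

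\subsubsection{Uniform Versus Nonuniform Guarantees}
The two kinds of guarantee are known to differ for $\ell_2/\ell_2$ instance optimality \cite{CDD} and for $\ell_\infty$ error under noise \cite{CLTZ}. Those separations are information-theoretic, and they vanish for exactly sparse signals without noise. The separation \eqref{eq:main} is computational, and it occurs for exact signals and exact measurements.

\section{Two Decoders for Low-Rank and Joint-Sparse Matrices}\label{sec:dec}

Both decoders start from $X^{(0)}=0$ and use a \emph{cascade} $\Cas(Y)$: keep the $k$ rows of $Y$ with the largest norms, then truncate the singular value decomposition at rank $r$. The result lies in $\M_{r,k}$. This is a standard approximate projection \cite{FGJR,EKPU}.

\subsection{A Decoder for All Matrices}
Let $\mathcal W$ be the set of symmetric $n_1\times n_1$ matrices $W$ for which there is a diagonal matrix $\Omega$ with
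\begin{equation}\label{eq:W}
0\preceq W\preceq\Omega\preceq I,\qquad \Tr\Omega\le 2k,\qquad \Tr W\le 2r,\qquad \sum_{i,j}|W_{ij}|\le 2k\sqrt{2r}.
\end{equation}
Let $\|\cdot\|_\sharp$ be the norm whose unit ball is
\begin{equation}\label{eq:K}
\K=\left\{Z:\ \begin{pmatrix}W&Z\\ Z^T&Q\end{pmatrix}\succeq0\ \text{ for some }W\in\mathcal W\text{ and some }Q\text{ with }\Tr Q\le1\right\}.
\end{equation}
The set $\mathcal W$ is a variant of the Fantope relaxation \cite{VCLR}, and norms of this lifted type appear in \cite{BMP}. The rank and sparsity constraints act on the \emph{same} variable $W$. Hence $\|\cdot\|_\sharp$ is not built from the values of two separate norms, and the barrier for such combinations does not apply.

One minimization of this norm will only be shown to reduce the error by a constant factor. We therefore apply it repeatedly to the remaining error, with an unsquared data term as in \cite{BCW}:
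\begin{equation}\label{eq:dec1}
Y^{(t)}\in\argmin_Y\ \|y-\A(Y)\|+\tfrac1{16}\|Y-X^{(t)}\|_\sharp,\qquad X^{(t+1)}=\Cas(Y^{(t)}).
\end{equation}

\subsection{A Decoder for Each Matrix}
Assume $m$ is even. Split the measurements into halves and multiply them by $\sqrt2$, obtaining $y'=\A'(X)+z'$ and $y''=\A''(X)+z''$. For a set $T$ of rows, define
\begin{equation}\label{eq:fit}
\Phi(T)=\Cas(Y),\qquad Y\in\argmin_{\supp(Y)\subseteq T}\ \|y'-\A'(Y)\|+\tfrac1{16\sqrt r}\|Y\|_*,
\end{equation}
breaking ties by a fixed rule. Let $J_t$ consist of the $2k$ rows of $(\A'')^*\big(y''-\A''(X^{(t)})\big)$ with the largest norms, and set
\begin{equation}\label{eq:dec2}
X^{(t+1)}=\Phi\big(\supp(X^{(t)})\cup J_t\big).
\end{equation}
This is diagonal thresholding \cite{JL} inside a loop modeled on CoSaMP \cite{NT}.

\section{Theoretical Guarantees}\label{sec:thm}

\subsection{Reconstruction Error Bounds}

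\begin{theorem}\label{thm:all}
Suppose $m\ge C\min\{d+k\sqrt{rn_2L},\ m_1\}$. With probability at least $1-2e^{-cm}$, the following holds simultaneously for all $X\in\R^{n_1\times n_2}$, all $X^\circ\in\M_{r,k}$, all $z$ and all $t$. The iterates \eqref{eq:dec1} satisfy
\[
\|X^{(t)}-X\|_F\le 2^{-t}\|X^\circ\|_F+18\|X-X^\circ\|_\sharp+16\|z\|.
\]
\end{theorem}

In particular, without noise the iterates converge to every $X\in\M_{r,k}$, regardless of its condition number or row norms. If $rn_2\ge k^2L$, the requirement is $m\ge Crn_2$, a constant multiple of the number of degrees of freedom. In this range, a tractable decoder thus achieves the uniform rate sought in \cite{GV}.

For a fixed matrix, we keep track of the failure probability.

\begin{theorem}\label{thm:each}
Let $u\ge kL$ and $m\ge C(d+u+\sqrt{kn_2u})$. Fix $X\in\R^{n_1\times n_2}$ and $z$. With probability at least $1-e^{-u}$, the iterates \eqref{eq:dec2} satisfy, for all $t$,
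\[
\|X^{(t)}-X\|_F\le 2^{-t}\|X\|_F+400\Big(\min_{X^\circ\in\M_{r,k}}\|X-X^\circ\|_F+\|z\|\Big).
\]
\end{theorem}

The choice $u=kL$ gives the rate $d+k\sqrt{n_2L}$. For larger $m\le kn_2$, one may take $u=cm^2/(kn_2)$.

\subsection{Matching Lower Bounds}
Let $\QQ$ be the law of $(A,y)$ when $A$ is Gaussian and $y$ is an independent uniform unit vector. Call a law $\PP$ of $(A,y)$ \emph{consistent} if, almost surely, $\|y\|=1$ and $y=\A(X)$ for some $X\in\M_{r,k}$. A successful decoder can tell a consistent law from $\QQ$. We show that the following statistics cannot.

\begin{definition}
A function $F(A,y)$ has \emph{row degree} at most $D$ if it is a finite sum of functions in $L^2(\QQ)$, each depending only on $y$ and on at most $D$ of the blocks $A_i$.
\end{definition}

This is coordinate degree \cite{Hop,Kun}, with the blocks as coordinates. It covers every polynomial of degree $D$ in the entries of $A$, and it allows unlimited computation on any $D$ blocks. The row norms of $\A^*(y)$ have row degree one.

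\begin{theorem}\label{thm:lower}
There are absolute constants $C_0,c_0>0$ with the following property. Let $k\ge2$, $k^2\le n_1$, $D\ge1$ and $m\ge C_0d$.
\begin{enumerate}[(a)]
\item If $m\le c_0\,k\sqrt{rn_2}/(\sqrt D\log k)$, there is a consistent law $\PP$ such that every $F$ of row degree at most $D$ satisfies
\begin{equation}\label{eq:adv}
|\E_\PP F-\E_\QQ F|\le \frac{Ck}{\sqrt{n_1}}\,\sqrt{\Var_\QQ F},
\end{equation}
and the law of $A$ under $\PP$ is within total variation distance $C\sqrt{k/n_1}$ of the Gaussian law.
\item If $m\le c_0\,k\sqrt{n_2}/(\sqrt D\log k)$, then \eqref{eq:adv} holds for a consistent law obtained by drawing $X/\|X\|_F$ independently of a Gaussian $A$ and conditioning on an event of probability at least $1-e^{-cm}$.
\end{enumerate}
\end{theorem}

Say that a decoder \emph{succeeds} on $X$ if, given $A$ and $\A(X)$, it returns $\widehat X$ with $\|\widehat X-X\|_F\le\|X\|_F/10$.

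\begin{corollary}\label{cor}
Let $k^2/n_1\to0$. Suppose that a decoder has one of these properties:
\begin{enumerate}[(i)]
\item in the range of Theorem~\ref{thm:lower}-a, with probability $1-o(1)$ it succeeds on all $X\in\M_{r,k}$;
\item in the same range, it fails on each fixed $X\in\M_{r,k}$ with probability at most $e^{-u}$, where $u-m^2/(kn_2)\to\infty$;
\item in the range of Theorem~\ref{thm:lower}-b, it fails on each fixed $X\in\M_{r,k}$ with probability at most $\epsilon$, where $\epsilon\to0$.
\end{enumerate}
Then one call to the decoder and polynomial extra work distinguish the corresponding law $\PP$ from $\QQ$ with error probability $o(1)$. By \eqref{eq:adv}, the mean of every statistic of row degree $D$ differs under these laws by only $o(1)$ standard deviations.
\end{corollary}

With $D$ a power of $\log(n_1n_2)$, parts (i) and (iii) match \eqref{eq:main} up to logarithms. Part (ii) matches the exponent $m^2/(kn_2)$ of Theorem~\ref{thm:each} up to a constant. By comparison, exhaustive search has exponent at least $cm$ throughout this range. If $m$ lies below a threshold by a power of $k$, then $D$ can also be a power of $k$.

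Theorem~\ref{thm:lower} and Corollary~\ref{cor} use no conjecture. To rule out \emph{every} polynomial-time decoder, one must further assume that no efficient test outperforms low row degree on these particular laws. Assumptions of this kind are the usual evidence for computational thresholds \cite{Hop,DKWB,DKNS}, but their general versions have counterexamples \cite{JV,Mao}. We have no reduction from a standard hardness assumption.

\section{Proofs}\label{sec:proofs}

We use standard concentration bounds from \cite{Ver} and the matrix deviation inequality \cite{LMPV}. The latter says that, for a subset $\K$ of the Frobenius unit ball,
\[
\sup_{Z\in\K}\big|\|\A(Z)\|-\|Z\|_F\big|\le C(w(\K)+t)/\sqrt m
\]
with probability at least $1-2e^{-t^2}$. Thus, if $m\ge Cw(\K)^2$, then with probability at least $1-2e^{-cm}$,
\begin{equation}\label{eq:dev}
\big|\|\A(Z)\|-\|Z\|_F\big|\le\tfrac1{16}\qquad\text{for all }Z\in\K.
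\end{equation}
We also use
\begin{equation}\label{eq:cas}
\|\Cas(Y)-X\|_F\le4\|Y-X\|_F\qquad\text{for }X\in\M_{r,k}.
\end{equation}
Indeed, each step of the cascade is a nearest-point map onto a set containing $X$, so it at most doubles the distance to $X$.

\subsection{Proof of Theorem~\ref{thm:all}}

\begin{lemma}\label{lem:width}
The set $\K$ in \eqref{eq:K} is the unit ball of a norm. It satisfies $\|Z\|_\sharp\ge\|Z\|_F$, with equality on $\M_{2r,2k}$, and
\[
w(\K)^2\le C\min\{d+k\sqrt{rn_2L},\ m_1\}.
\]
\end{lemma}

\begin{proof}
The set is convex, compact and symmetric. By the Schur complement criterion,
\[
\K=\{W^{1/2}Y:\ W\in\mathcal W,\ \|Y\|_F\le1\},
\]
so it lies in the Frobenius unit ball. Let $Z\in\M_{2r,2k}$ have unit Frobenius norm. Take $W$ to be the orthogonal projector onto its column space, and $\Omega$ the diagonal indicator of its support. Then $W$ has at most $4k^2$ nonzero entries, so $\sum|W_{ij}|\le2k\|W\|_F\le2k\sqrt{2r}$. Hence $W\in\mathcal W$ and $Z=W^{1/2}Z\in\K$. Such matrices span the whole space, which proves the assertions about the norm.

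The description of $\K$ gives $w(\K)^2\le\E\max_{W\in\mathcal W}\langle W,GG^T\rangle$. We bound this expectation in three ways. Put $N=GG^T-n_2I$ and $q=2L$. Each entry of $N$ is a sum of $n_2$ independent centered subexponential variables. By Bernstein's inequality,
\[
(\E|N_{ij}|^q)^{1/q}\le\nu:=C(\sqrt{n_2L}+L).
\]

First, $\|W\|_F^2\le\Tr W\le2r$. Write $|\cdot|_q$ for the entrywise $\ell_q$ norm. H\"older's inequality and interpolation give
\[
\langle W,N\rangle\le|W|_1^{1-2/q}\,|W|_2^{2/q}\,|N|_q\le\sqrt{2r}\,(2k)^{1-2/q}|N|_q .
\]
Since $\E|N|_q\le n_1^{2/q}\nu$ and $(n_1/k)^{2/q}\le e$,
\begin{equation}\label{eq:w1}
w(\K)^2\le2rn_2+Ck\sqrt r\,(\sqrt{n_2L}+L).
\end{equation}
Second,
\[
\langle W,GG^T\rangle\le\langle\Omega,GG^T\rangle\le2kn_2+(2k)^{1-1/q}\Big(\sum_i|N_{ii}|^q\Big)^{1/q},
\]
which gives $w(\K)^2\le Ck(n_2+L)$. Third, $\langle W,GG^T\rangle\le2r\|G\|^2$ gives $w(\K)^2\le Cr(n_1+n_2)$. The last two bounds give $Cm_1$. The bound $C(d+k\sqrt{rn_2L})$ follows from \eqref{eq:w1} if $n_2\ge L$, and from the second bound otherwise.
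\end{proof}

By Lemma~\ref{lem:width}, \eqref{eq:dev} and homogeneity, with the stated probability
\begin{equation}\label{eq:dev2}
\big|\|\A(H)\|-\|H\|_F\big|\le\tfrac1{16}\|H\|_\sharp\qquad\text{for all }H.
\end{equation}
The rest is deterministic. Put $\xi=\|y-\A(X^\circ)\|$ and $e_t=\|X^{(t)}-X^\circ\|_F$. Since $X^{(t)}-X^\circ\in\M_{2r,2k}$, we also have $e_t=\|X^{(t)}-X^\circ\|_\sharp$. By \eqref{eq:dev2} and the triangle inequality,
\[
\|Y^{(t)}-X^\circ\|_F\le\xi+\tfrac1{16}e_t+\Big(\|y-\A(Y^{(t)})\|+\tfrac1{16}\|Y^{(t)}-X^{(t)}\|_\sharp\Big).
\]
The bracket is the optimal value in \eqref{eq:dec1}, so it is at most the value $\xi+e_t/16$ attained at $X^\circ$. Now \eqref{eq:cas} gives $e_{t+1}\le e_t/2+8\xi$, and hence $e_t\le2^{-t}\|X^\circ\|_F+16\xi$. Finally, \eqref{eq:dev2} gives $\xi\le\|z\|+\frac{17}{16}\|X-X^\circ\|_\sharp$. Adding $\|X-X^\circ\|_F$ to $e_t$ proves the theorem.\qed

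\subsection{Proof of Theorem~\ref{thm:each}}
Let $X^\circ$ be a nearest point to $X$ in $\M_{r,k}$, and put $\sigma=\|X-X^\circ\|_F+\|z\|$. There are at most $e^{3kL}$ sets of at most $3k$ rows.

\subsubsection{Fitting on a Given Support}
Let $\K'$ consist of the matrices $H$ with at most $3k$ nonzero rows and $\|H\|_F+\|H\|_*/\sqrt r\le1$. For a fixed support, the supremum of $\langle G,H\rangle$ is a $1$-Lipschitz function of $G$ with mean at most $\sqrt r(\sqrt{3k}+\sqrt{n_2})$. Gaussian concentration and a maximum over supports give
\begin{equation}\label{eq:w2}
w(\K')\le C\sqrt d .
\end{equation}
By \eqref{eq:dev}, with probability at least $1-e^{-u}/2$ we have $\|\A'(X-X^\circ)\|\le2\|X-X^\circ\|_F$ and
\begin{equation}\label{eq:dev3}
\big|\|\A'(H)\|-\|H\|_F\big|\le\tfrac1{16}\big(\|H\|_F+\|H\|_*/\sqrt r\big)\qquad\text{whenever }|\supp(H)|\le3k .
\end{equation}
Condition on such an $\A'$. Let $|T|\le3k$, let $Y$ be the minimizer in \eqref{eq:fit}, and put $H=Y-X^\circ_T$. Then
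\[
\xi:=\|y'-\A'(X^\circ_T)\|\le2\|X^\circ_{T^c}\|_F+2\sigma .
\]
Mirsky's inequality for the singular values $s_i$ gives
\[
\|Y\|_*\ge\sum_i|s_i(X^\circ_T)-s_i(H)|\ge\|X^\circ_T\|_*+\|H\|_*-2\sqrt r\|H\|_F .
\]
Optimality of $Y$ therefore yields $\|\A'(H)\|\le2\xi+\frac1{16}(2\|H\|_F-\|H\|_*/\sqrt r)$. With \eqref{eq:dev3} we get $\|H\|_F\le2\xi+\frac3{16}\|H\|_F$, so $\|H\|_F\le3\xi$. By \eqref{eq:cas},
\begin{equation}\label{eq:fitbound}
\|\Phi(T)-X\|_F\le12\xi+\|X^\circ_{T^c}\|_F+\sigma\le25\|X_{T^c}\|_F+50\sigma .
\end{equation}

\subsubsection{Selecting Rows}
Every error $E=X-X^{(t)}$ is either $X$ or one of the matrices $X-\Phi(T)$. This list has at most $2e^{3u}$ members and does not depend on $\A''$. Fix a member with $\|E\|_F>6\sigma$, and put $\bar E=E/\|E\|_F$.

Let $A''$ be the standard Gaussian matrix behind $\A''$. Write $A''=a\bar E^T+\widetilde A(I-\bar E\bar E^T)$, where $\bar E$ is vectorized, $a=A''\bar E$, and $\widetilde A$ is standard Gaussian and independent of $a$. Let $v$ be the unit vector along the residual $\A''(E)+z''$. Up to a positive factor, the matrix whose rows are ranked is
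\[
M=(A'')^Tv=\alpha\bar E+G,\qquad G=\widetilde A^Tv,\qquad\alpha=\langle a,v\rangle-\langle G,\bar E\rangle .
\]
Here $G$ is standard Gaussian, because $v$ is a function of $a$. Apply Gaussian and chi-square tail bounds, with a union bound over the at most $e^{2u}$ sets $J$ of $2k$ rows. Outside an event of probability $6e^{-8u}$, we obtain $\|a\|\ge\frac12\sqrt{m/2}$, $\langle G,\bar E\rangle\le C\sqrt u$, and, for all $J$,
\[
|\langle G,\bar E_J\rangle|\le C\sqrt u,\qquad\big|\|G_J\|_F^2-2kn_2\big|\le C(\sqrt{kn_2u}+u).
\]
Then $\|\A''(E)\|\ge\|E\|_F/2\ge2\|z''\|$, so the angle between $a$ and $v$ is at most $\pi/6$. It follows that $\alpha\ge\sqrt m/4$. Expanding $\|M_J\|_F^2$ gives
\[
\left|\frac{\|M_J\|_F^2-2kn_2}{\alpha^2}-\|\bar E_J\|_F^2\right|\le C\left(\sqrt{\frac um}+\frac{\sqrt{kn_2u}+u}{m}\right)\le\frac1{2\cdot50^2}.
\]
These estimates hold for all the members considered, except with probability $12e^{-5u}\le e^{-u}/2$.

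Now let $E=X-X^{(t)}$. Some set $J$ contains the supports of both $X^\circ$ and $X^{(t)}$, and for it $\|E_{J^c}\|_F\le\sigma$. Since $J_t$ maximizes $\|M_J\|_F$, we conclude that
\[
\|E_{J_t^c}\|_F\le\|E\|_F/50+6\sigma .
\]
This inequality is trivial in the remaining case $\|E\|_F\le6\sigma$. For $T=\supp(X^{(t)})\cup J_t$ we have $X_{T^c}=E_{T^c}$. Hence \eqref{eq:fitbound} gives $\|X^{(t+1)}-X\|_F\le\frac12\|X^{(t)}-X\|_F+200\sigma$, and the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Put
\[
p=kn_2,\qquad\theta=\frac{m-1}{p},\qquad\eta=\begin{cases}\theta&\text{in part (a)},\\0&\text{in part (b)}.\end{cases}
\]
In both parts, $r\max(k,n_2)\le m\le c_0k\sqrt{rn_2}/(\sqrt D\log k)$. For small $c_0$ this implies
\begin{equation}\label{eq:par}
\theta\le2c_0,\qquad\theta m\le3c_0^2\,rk,\qquad m\le\frac{c_0^2k^2}{D\log^2k},\qquad D\le n_2,\qquad r<k .
\end{equation}
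We choose $c_0$ after all the other constants.

\subsubsection{Construction of the Planted Law}
Let $U\in\R^{k\times r}$ be a uniformly random matrix with orthonormal columns. Independently, let $V$ be uniform on the Frobenius unit sphere of $\R^{n_2\times r}$. For a large absolute constant $K$, each of the conditions
\begin{equation}\label{eq:good}
\max_{i,j}\Big|\frac kr[UU^T]_{ij}-\delta_{ij}\Big|\le\frac{K\log k}{\sqrt r},\qquad\qquad\|V\|^2\le\frac Kr
\end{equation}
holds with probability at least $1/2$. For the first, a fixed unit vector $v$ satisfies $|\sqrt{k/r}\,\|U^Tv\|-1|\le t$ with probability at least $1-2e^{-crt^2}$. Apply this with $t=C\sqrt{(\log k)/r}$ to the vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, and polarize. The second follows from $\E\|V\|^2=\E\|G\|^2/(rn_2)\le C/r$, where $G$ is $n_2\times r$.

From now on $U$ and $V$ are conditioned on \eqref{eq:good}. Let $S$ be an independent uniform set of $k$ rows, and put $x=UV^T$. We view $x$ both as a unit vector in $\R^p$ and as an element of $\M_{r,k}$ supported on $S$. Define
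\[
R=\|A_Sx\|,\qquad y=A_Sx/R,\qquad M=A_S^Ty=Rx+b,\qquad b=(I-xx^T)A_S^Ty .
\]
Let $B\in\R^{(m-1)\times p}$ represent $(I-yy^T)A_S$ in an orthonormal basis of $y^\perp$ determined by $y$. If $A$ is Gaussian, then given $S$ and $x$ the variables $y,R,b,B$ are independent. Here $y$ is uniform, $R$ has the $\chi_m$ law, and $b$ and the rows of $B$ are independent $\Nor(0,I-xx^T)$ vectors.

Given $S$ and $x$, we instead draw $A$ with density
\begin{equation}\label{eq:tilt}
\Lambda_x(A_S)=(1-\eta)^{-(p-1)/2}\exp\Big(-\frac{\eta\|b\|^2}{2(1-\eta)}\Big)
\end{equation}
relative to the Gaussian law. This multiplies the covariance of $b$ by $1-\eta$ and changes nothing else. For $\eta=\theta$, the energy removed from $b$ is about $m$, which cancels the energy $R^2$ of the signal. Finally we condition on $R^2\le2(m-1)$, an event of probability at least $1-e^{-cm}$.

Let $\PP$ be the resulting law of $(A,y)$. It is consistent, because $y=\A(\sqrt m\,x/R)$. For $\eta=0$ it has the form stated in part (b).

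\subsubsection{The Sampling Matrix Remains Gaussian}
This step concerns part (a), so $\eta=\theta$.

\begin{lemma}\label{lem:second}
For unit vectors $x'\ne\pm x$ in $\R^p$ and Gaussian $A_S$,
\[
\E[\Lambda_x\Lambda_{x'}]\le C\exp\big(32\,\theta m\langle x,x'\rangle^2\big).
\]
\end{lemma}

\begin{proof}
Put $a=A_Sx$ and $a'=A_Sx'$. Let $y,y'$ be their directions and let $\gamma=\langle y,y'\rangle$. Let $\Pi$ project onto the orthogonal complement of $x$ and $x'$. Then $A_S\Pi$ is independent of $(a,a')$. Given $(a,a')$, the vectors $\Pi A_S^Ty$ and $\Pi A_S^Ty'$ therefore consist of $p-2$ independent standard Gaussian pairs with correlation $\gamma$. One such pair $(g,g')$ satisfies
\[
\E\exp\Big(-\frac{\theta(g^2+g'^2)}{2(1-\theta)}\Big)=\frac{1-\theta}{\sqrt{1-\theta^2\gamma^2}} .
\]
We have $\|b\|\ge\|\Pi A_S^Ty\|$, and likewise for $x'$. Since \eqref{eq:tilt} decreases with $\|b\|$, and $\theta p\le m$,
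\[
\E[\Lambda_x\Lambda_{x'}\mid a,a']\le\frac{(1-\theta^2\gamma^2)^{-(p-2)/2}}{1-\theta}\le2e^{\theta m\gamma^2}.
\]
Put $\omega=\langle x,x'\rangle$. Then $\gamma=(\omega\|a\|+\sqrt{1-\omega^2}\,h)/\|a'\|$ for a standard normal variable $h$. Except with probability $2e^{-cm}$, we have $\|a\|\le2\sqrt m$ and $\|a'\|\ge\sqrt m/2$, and then $m\gamma^2\le32m\omega^2+8h^2$. Using $|\gamma|\le1$ on the exceptional event,
\[
\E e^{\theta m\gamma^2}\le e^{32\theta m\omega^2}\,\E e^{8\theta h^2}+2e^{(\theta-c)m}.
\]
The lemma follows because $\theta\le2c_0$ is small.
\end{proof}

Let $x'=U'V'^T$ be an independent copy of $x$ on the same support. Then $\langle x,x'\rangle=\langle U,U'V'^TV\rangle$, and $\|U'V'^TV\|_F\le\|V\|\le\sqrt{K/r}$. Before conditioning, $U$ consists of $r$ columns of a uniform element of $SO(k)$. Concentration on this group gives $\Pr(|\langle U,Y\rangle|>t)\le2e^{-ckt^2/\|Y\|_F^2}$ for fixed $Y$. Conditioning at most doubles probabilities, so
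\[
\Pr(|\langle x,x'\rangle|>t)\le4e^{-crkt^2}.
\]
Now use $\theta m\le3c_0^2rk$ from \eqref{eq:par}. By Lemma~\ref{lem:second}, the density $\bar\Lambda_S=\E_{U,V}\Lambda_x$ has second moment at most $C$ under the Gaussian law. Its mean is one, and it depends only on $A_S$.

A uniform $S$ can be generated by choosing $\lfloor n_1/k\rfloor$ disjoint $k$-sets at random and then picking one of them. The densities of disjoint sets are independent. Jensen's inequality therefore gives
\[
\E\big(\E_S\bar\Lambda_S-1\big)^2\le C/\lfloor n_1/k\rfloor .
\]
So before conditioning on $R$, the law of $A$ is within total variation distance $C\sqrt{k/n_1}$ of the Gaussian law. That conditioning adds at most $e^{-cm}\le k/n_1$, since $m\ge C_0L$. This proves the last assertion of part (a).

\subsubsection{A Few Planted Rows Carry Little Information}
The next lemma lets us replace the spherical factor $V$ by a Gaussian one.

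\begin{lemma}\label{lem:bayes}
Let $\Gamma\sim\Nor(0,\tau^2I_N)$ and $Y=P\Gamma+\sigma G$, where $G$ is independent of $\Gamma$ and $P$ is a fixed linear map with $\tau\|P\|\le\sigma$. The density of $Y$ conditional on $\|\Gamma\|=\tau\sqrt N$ is at most $C$ times its unconditional density.
\end{lemma}

\begin{proof}
By Bayes' formula, the ratio of the two densities equals the posterior density of $\|\Gamma\|$ at $\tau\sqrt N$ divided by its prior density there. The prior density is at least $c/\tau$ by Stirling's formula. Given $Y$, the vector $\Gamma$ is Gaussian with covariance $(\tau^{-2}I+\sigma^{-2}P^TP)^{-1}\succeq\frac12\tau^2I$. Its law is thus a mixture of translates of $\Nor(0,\frac12\tau^2I)$. A noncentral chi law is a mixture of central chi laws, and every central chi density is at most one. Hence the posterior density is at most $\sqrt2/\tau$.
\end{proof}

\begin{lemma}\label{lem:local}
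Fix $S$ and $T\subseteq S$ with $1\le|T|=s\le D$. The law of $(y,A_T)$ given $S$ has a density $\ell$ relative to $\QQ$ with $\E_\QQ\ell^2\le Ce^s$.
\end{lemma}

\begin{proof}
We use the following formula twice. If $\|\Delta\|_F\le1/2$, the density of $\Nor(0,I+\Delta)$ relative to $\Nor(0,I)$ has second moment
\begin{equation}\label{eq:chi}
\det(I-\Delta^2)^{-1/2}\le\exp(\|\Delta\|_F^2).
\end{equation}

The vector $y$ is uniform under both laws, and it is independent of $(S,U,V)$. By convexity it suffices to prove the bound for fixed $y$ and $U$. An orthogonal change of coordinates turns $A_T$ into $(M_T,B_T)$, the parts of $M$ and $B$ that belong to the rows in $T$. Under $\QQ$ these are independent and standard Gaussian. Under the planted law they are independent given $V$. Call their conditional densities relative to the standard Gaussian laws $\mu_V$ and $\beta_V$.

By \eqref{eq:good}, $\|x_T\|_F^2\le\|V\|^2\|U_T\|_F^2\le Cs(\log k)/k$. Then \eqref{eq:par} gives $m\|x_T\|_F^4\le Cc_0^2s^2/D\le s/4$. The rows of $B_T$ have covariance $I-x_Tx_T^T$, with $x_T$ vectorized. Since $s\le n_2\le m$, \eqref{eq:chi} applies and gives $\|\beta_V\|_{L^2}^2\le e^{s/4}$. Inner products of densities are nonnegative, so
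\begin{equation}\label{eq:split}
\big\|\E_V[\mu_V\beta_V]\big\|_{L^2}^2=\E_{V,V'}\big[\langle\mu_V,\mu_{V'}\rangle\langle\beta_V,\beta_{V'}\rangle\big]\le e^{s/4}\,\|\E_V\mu_V\|_{L^2}^2 .
\end{equation}

We next bound $\E_V\mu_V$ pointwise by a constant times a Gaussian density, in three steps.

First, we drop the conditioning on $V$, at the cost of a factor two.

Second, the $\chi_m$ density is at most one and has its mode at $\sqrt{m-1}$. Its logarithm has second derivative $-1-(m-1)/t^2\le-3/2$ for $0<t\le\sqrt{2(m-1)}$. Since $\eta\le1/4$, the conditioned law of $R$ is at most $C$ times $\Nor(\sqrt{m-1},1-\eta)$. With this Gaussian law for $R$,
\[
M_T=\sqrt{m-1}\,U_TV^T+\sqrt{1-\eta}\,G .
\]

Third, we replace $\sqrt{m-1}\,V$ by a matrix $\Gamma$ with independent $\Nor(0,\tau^2)$ entries, where $\tau^2=(m-1)/(rn_2)=\theta k/r$. After this replacement, the $n_2$ columns of $M_T$ are independent $\Nor(0,I+\Delta)$ vectors, with
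\[
\Delta=\theta\,\frac kr\,U_TU_T^T-\eta I .
\]
By \eqref{eq:good}, the entries of $\Delta$ have size at most $K\theta(\log k)/\sqrt r$ when $\eta=\theta$. They have size at most $C\theta\log k$ when $\eta=0$. The cancellation of the diagonal in the first case is the source of the factor $\sqrt r$. In either case, the hypothesis on $m$ bounds the entries by $Cc_0/\sqrt{Dn_2}$. Consequently
\[
n_2\|\Delta\|_F^2\le s/4,\qquad\|\Delta\|_F\le1/2 .
\]
In particular $\tau^2\|U_T\|^2=\|\Delta+\eta I\|\le1-\eta$. So Lemma~\ref{lem:bayes} applies with $N=rn_2$, and the third replacement also costs only a constant factor.

Now \eqref{eq:chi} gives $\|\E_V\mu_V\|_{L^2}^2\le Ce^{s/4}$, and \eqref{eq:split} completes the proof.
\end{proof}

\subsubsection{Proof of the Bound \eqref{eq:adv}}
Under $\QQ$ the blocks are independent given $y$. A function of row degree at most $D$ therefore has an orthogonal (Hoeffding) decomposition $F=\sum_{|T|\le D}F_T$. Here $F_T$ depends only on $(y,A_T)$, and it integrates to zero over any one block $A_i$ with $i\in T$.

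The law of $y$ is the same under $\PP$ and $\QQ$, so $\E_\PP F_\emptyset=\E_\QQ F$. Given $S$, each block outside $S$ is standard Gaussian and independent of everything else. Thus $F_T$ has conditional mean zero unless $T\subseteq S$, which has probability at most $(k/n_1)^{|T|}$. For $|T|=s\ge1$, Lemma~\ref{lem:local} gives
\[
|\E_\PP F_T|\le(k/n_1)^s\,(Ce^s\,\E_\QQ F_T^2)^{1/2}.
\]
Since $\sum_{T\ne\emptyset}\E_\QQ F_T^2\le\Var_\QQ F$, the Cauchy--Schwarz inequality yields
\[
|\E_\PP F-\E_\QQ F|^2\le C\Var_\QQ F\sum_{s=1}^D\binom{n_1}s\Big(\frac k{n_1}\Big)^{2s}e^s\le C\big(e^{ek^2/n_1}-1\big)\Var_\QQ F .
\]
As $k^2\le n_1$, this proves \eqref{eq:adv} and the theorem.\qed

\subsection{Proof of Corollary~\ref{cor}}
Note that $m\ge L\to\infty$. Draw $t$ uniformly from $[1,2]$, run the decoder on $(A,ty)$, and let $Z=\Cas(\widehat X/t)$. Accept if $\|y-\A(Z)\|\le1/2$.

The unit elements of $\M_{2r,2k}$ lie in $3\K'$, so their width is at most $C\sqrt d$ by \eqref{eq:w2}. By \eqref{eq:dev},
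\begin{equation}\label{eq:rip}
\tfrac{15}{16}\|H\|_F\le\|\A(H)\|\le\tfrac{17}{16}\|H\|_F\qquad\text{for all }H\in\M_{2r,2k}
\end{equation}
with probability $1-o(1)$. This is true under both $\QQ$ and $\PP$, since their laws of $A$ are at total variation distance $o(1)$.

Under $\QQ$, acceptance and \eqref{eq:rip} imply $\langle y,\A(Z)\rangle\ge1/2$ and $\|Z\|_F\le2$. Then some unit element of $\M_{r,k}$ has inner product at least $\sqrt m/4$ with the standard Gaussian vector $A^Ty$. Since $m\ge C_0d$, this has probability at most $e^{-cm}$.

Under $\PP$, success of the decoder, \eqref{eq:cas} and \eqref{eq:rip} give $\|y-\A(Z)\|\le\frac{17}{16}\cdot\frac4{10}\cdot\frac{16}{15}<\frac12$. It remains to show that the decoder succeeds with probability $1-o(1)$. In case (i), this follows from the total variation bound.

In cases (ii) and (iii), write $ty=\A(t'x)$ with $t'=t\sqrt m/R$. With probability $1-o(1)$ we have $R/\sqrt m\in[1/2,2]$. The conditional density of $t'$ given $(A,S,x)$ is then at most $2$ and is supported in $[1/2,4]$. So it suffices to bound the failure probability for fixed $t',S,x$ under the density $\Lambda_x$, uniformly in these three. In case (iii), $\Lambda_x=1$ and the bound is $\epsilon$. In case (ii),
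\[
\E\Lambda_x^2=(1-\theta^2)^{-(p-1)/2}\le e^{m^2/(kn_2)},
\]
and the Cauchy--Schwarz inequality bounds the failure probability by $\exp\big(\frac12(m^2/(kn_2)-u)\big)=o(1)$.\qed

\section{Running Time of the Decoders}\label{sec:impl}

Homogenizing \eqref{eq:W} and \eqref{eq:K} describes the epigraph of $\|\cdot\|_\sharp$ by linear matrix inequalities. Hence \eqref{eq:dec1} is a semidefinite program of size polynomial in $n_1,n_2$ and $m$, and so is \eqref{eq:fit}. Neither program needs the noise level.

Exact minimizers are not required. An additive error $\epsilon$ in each objective adds $O(\epsilon)$ to the corresponding recursion, and so to the final bound. For Theorem~\ref{thm:each}, the solver should be deterministic, so that $\Phi$ remains a function of $T$ and the first half of the data. Both decoders reach relative accuracy $\epsilon$, up to the noise and approximation terms, in $O(\log(1/\epsilon))$ iterations. Their arithmetic cost is therefore polynomial in the dimensions and $\log(1/\epsilon)$.

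\section{Conclusion}

A polynomial-time decoder can exploit low rank and joint sparsity together, uniformly over the model, from about $d+k\sqrt{rn_2}$ Gaussian measurements. For $k^2\ll n_1$, this rate is optimal up to logarithms in the low row degree model. Its second term is $\sqrt r$ times the one needed for a fixed matrix. The cause is that a typical Gaussian operator has exceptional signals whose support leaves no trace in the row energies.

Several questions remain. One is to derive the lower bound from a standard hardness assumption. Another is the range $k^2\gg n_1$, where our upper bounds hold but our lower bounds do not apply. A third is the corresponding comparison for the distributed sampling schemes of \cite{GV}, under a suitable incoherence assumption.

\end{document}
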